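\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Breakdown of Propagation of Chaos at Time $\log\log N$ in a Wilson--Cowan Network with Nonlinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how early propagation of chaos can fail in the multipopulation Wilson--Cowan network with coupling $(x-y)S(y)$ studied by MacLaurin, Salhi and Toumi. Let $R(t)\ge1$ measure the size of the Gaussian mean-field solution. We prove that the error on $[0,T]$ is at most $CN^{-1/2}\exp(C\int_0^T\sqrt{R})$, and that the square root cannot be improved. Take the logistic sigmoid, a three-population weight matrix in a certain open set with entries of both signs, and any bounded continuous inputs. For suitably tuned initial potentials, $R$ grows like $e^{\lambda t}$ and the neurons lose their independence at time $\frac2\lambda\log\log N+c+o(1)$. Up to the additive constant, no network in the class with this growth rate loses it earlier. The transition occupies a window of width $1/\log N$, in which we identify the limit law. Other weights and bounded inputs give breakdown at time of order $(\log N)^a$ for any $a\in(0,1)$. With Lipschitz coupling, chaos always lasts for a time of order at least $\log N$.
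\end{abstract}

\section{Introduction}

A cortical circuit contains too many neurons for them to be followed one at a time, and it is usually described by equations for whole populations \cite{WC}. The rigorous basis for such equations is propagation of chaos: as the size $N$ of the network grows, any fixed number of neurons become independent, and each follows a mean-field law \cite{Szn,BFFT,THF}. A real network is finite, so one also needs to know for how long this description remains correct. This paper is about that length of time.

Consider the interacting diffusion
\[
dX^j_t=\Big(\mathfrak b(X^j_t)+\frac1N\sum_{k=1}^Ng(X^j_t,X^k_t)\Big)dt+dW^j_t .
\]
If $\mathfrak b$ and $g$ are Lipschitz, the coupling argument of Sznitman \cite{Szn} bounds the error on $[0,T]$ by $Ce^{CT}N^{-1/2}$. Chaos therefore survives until a small multiple of $\log N$. Han-Kwan and Nguyen \cite{HKN} showed, for Vlasov dynamics, that the mean-field approximation can fail on this time scale near an unstable equilibrium. Near stable states it can last far longer; see for instance \cite{Ban}.

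MacLaurin, Salhi and Toumi \cite{MST} studied several populations of Wilson--Cowan neurons joined by electrical synapses of the form
\[
g(x,y)=J\,(x-y)S(y),
\]
where $S$ is a sigmoid and the weights $J$ may have either sign. This interaction has linear growth, but it is not Lipschitz. They showed that the mean-field limit is Gaussian and proved propagation of chaos on fixed intervals, without a rate. They expected the rate to be slower than $N^{-1/2}$.

We show that the rate is the classical one, and that the lack of a Lipschitz bound affects the time horizon instead. Let $R(t)$ be the size of the mean-field solution, as defined in \eqref{defR} below. For every network in the class of \cite{MST}, the error on $[0,T]$ is at most
\begin{equation}\label{introbound}
\frac{C}{\sqrt N}\exp\Big(C\int_0^T\sqrt{R(t)}\,dt\Big).
\end{equation}
Our main result is that \eqref{introbound} is attained, up to the value of $C$, by networks with the logistic sigmoid in which $R$ grows exponentially or like any power of $t$. In the exponential case the best constant in front of $N^{-1/2}$ is doubly exponential in $T$, and independence is lost abruptly at a time of order $\log\log N$. Three populations suffice for this. The weights may be taken from an open set and the bounded continuous inputs are arbitrary, but the initial condition has to be tuned to a threshold. No parameter depends on $N$. The mean-field solution in these examples is unbounded, and by \eqref{introbound} this is necessary.

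The mechanism is as follows. One population receives large inputs of opposite signs, which cancel, so it stays in the steep part of the sigmoid. Its activity multiplies the potentials of the other populations, which have size $R$. A displacement $u$ of the first population therefore moves the others at a speed of order $Ru$, and this disturbs the cancellation. If the feedback is positive then $\ddot u\approx\omega^2R(t)u$, and fluctuations of size $N^{-1/2}$ are amplified by about $\exp(\omega\int\sqrt R)$. The cancellation resembles the balanced state of van Vreeswijk and Sompolinsky \cite{vVS}, studied mathematically by Qui\~ninao and Touboul \cite{QT}. There the large inputs come from a coupling that diverges with $N$. Here they are produced by the dynamics.

For locally Lipschitz interactions, Bolley, Ca\~nizo and Carrillo \cite{BCC} obtained mean-square bounds $CN^{-e^{-Ct}}$ on fixed intervals, and $CN^{-1+\epsilon}$ under stronger moment assumptions. Restricting to an event on which empirical moments are controlled, as we do, gives the rate $N^{-1/2}$ in other models \cite{Vaes}. The work closest in spirit to ours is that of Wang and Yang \cite{WY} on the training of wide two-layer networks. They obtain matching upper and lower bounds, and in a tuned example they describe the separation from the limit through a Gaussian amplitude. Their instability weakens with time, so separation comes later than $\log N$. None of these works exhibits a breakdown at time $o(\log N)$.

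Several of our tools are adapted from other settings. Rescaling variables to replace a Lipschitz constant by its square root is familiar for Newtonian systems \cite{LP,Iac}. Our system is of first order, and the corresponding structure comes from the hypothesis $\sup|xS'(x)|<\infty$ of \cite{MST}. The passage from linear to nonlinear instability follows the scheme of Guo and Strauss \cite{GS}. The Gaussian amplitude is the analogue of the one governing the exit of a small diffusion from a saddle \cite{Day,Bak}.

The paper is organised as follows. Section \ref{model} sets out the model. In Section \ref{theory} we prove \eqref{introbound} and give a condition on the mean-field solution under which it is attained. In Section \ref{examples} we construct networks satisfying this condition.

\section{Mathematical Model and Assumptions}\label{model}

There are $P$ populations, labelled $\alpha=0,\dots,P-1$. Population $\alpha$ has $N_\alpha=\nu_\alpha N$ neurons, where the $\nu_\alpha$ are fixed positive integers. The potentials satisfy
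\begin{multline}\label{network}
dX^{\alpha,i}_t=\Big[-\frac{X^{\alpha,i}_t}{\tau}+I^\alpha(t)+\sum_\beta\frac{J^{\alpha\beta}}{N_\beta}\sum_{j=1}^{N_\beta}\big(X^{\alpha,i}_t-X^{\beta,j}_t\big)S(X^{\beta,j}_t)\Big]dt\\+\sigma^\alpha dW^{\alpha,i}_t,
\end{multline}
with deterministic initial values $X^{\alpha,i}_0=X^\alpha_{ini}$. The $W^{\alpha,i}$ are independent Wiener processes, $\tau$ and the $\sigma^\alpha$ are positive, and the inputs $I^\alpha$ are bounded and continuous. The sigmoid $S$ is increasing and twice differentiable, $0<S<1$, and $xS'(x)$ and $xS''(x)$ are bounded. This is the model of \cite{MST}, where $N=2n+1$, $\nu_\alpha=2s_\alpha+1$ and $J^{\alpha\beta}=\nu_\beta\bar J^{\alpha\beta}$. Constants $C$ may depend on all these data, but not on $N$ or on time.

The function $H(x)=xS(x)$ is Lipschitz. We also have
\begin{equation}\label{Slip}
|S(x+y)-S(x)|\le\frac{C|y|}{1+|x|}\qquad(x,y\in\R).
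\end{equation}
This follows from the mean value theorem if $|y|\le(1+|x|)/2$, and from $0<S<1$ otherwise.

We write $\av{\cdot}_\beta$ for the average over the neurons of population $\beta$, and put
\[
p^\beta_t=\av{S(X_t)}_\beta,\quad h^\beta_t=\av{H(X_t)}_\beta,\quad a^\alpha=-\tau^{-1}+(Jp)^\alpha,\quad b^\alpha=I^\alpha-(Jh)^\alpha .
\]
The drift in \eqref{network} is then $a^\alpha X^{\alpha,i}+b^\alpha$. The mean-field equation, with the same noise and initial values, is
\begin{equation}\label{meanfield}
d\bar X^{\alpha,i}_t=(\bar a^\alpha_t\bar X^{\alpha,i}_t+\bar b^\alpha_t)dt+\sigma^\alpha dW^{\alpha,i}_t,
\end{equation}
where $\bar a,\bar b$ are formed in the same way from $\bar p^\beta_t=\E S(\bar X^{\beta}_t)$ and $\bar h^\beta_t=\E H(\bar X^{\beta}_t)$. We omit the neuron index when only the law matters.

We use the following facts from \cite[Theorems 1--2, Lemmas 1--3]{MST}. Equation \eqref{network} has a unique strong solution. So does \eqref{meanfield}, among processes whose supremum on bounded intervals is square integrable. The latter solution is Gaussian, and its means and variances form the unique solution of
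\begin{equation}\label{odes}
\dot m^\alpha=\bar a^\alpha m^\alpha+\bar b^\alpha,\qquad \dot Q^\alpha=2\bar a^\alpha Q^\alpha+(\sigma^\alpha)^2,
\end{equation}
with $m(0)=X_{ini}$ and $Q(0)=0$. The right sides of \eqref{odes} are locally Lipschitz in $(m,Q)$.

Define
\begin{equation}\label{defR}
R=\Big(1+\sum_\alpha\big[(m^\alpha)^2+Q^\alpha\big]\Big)^{1/2},\qquad\rho=\sqrt R,\qquad\Theta(t)=\int_0^t\rho(s)\,ds .
\end{equation}
Fix a constant $L$ bounding all the $|a^\alpha|$ and $|\bar a^\alpha|$. Since $|\bar b^\alpha|\le CR$, \eqref{odes} gives $|\dot R|\le CR$. Hence
\begin{equation}\label{Rbounds}
R(t)\le Ce^{Ct},\qquad \rho(t)\le C(1+\Theta(t)),\qquad t\le\Theta(t).
\end{equation}
The linear growth of the drift, exchangeability within populations and Gronwall's Inequality give
\begin{equation}\label{apriori}
\E\sup_{t\le T}\big(|X^{\alpha,i}_t|^2+|\bar X^{\alpha,i}_t|^2\big)\le Ce^{CT}.
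\end{equation}

Finally, let $\Delta=X-\bar X$, $\delta p=p-\bar p$, $\delta h=h-\bar h$ and $\delta a=J\delta p$. The noise cancels in $\Delta$, so that
\begin{equation}\label{Delta}
\dot\Delta^{\alpha,i}=a^\alpha\Delta^{\alpha,i}+\delta a^\alpha\bar X^{\alpha,i}-(J\delta h)^\alpha,\qquad\Delta^{\alpha,i}_0=0 .
\end{equation}
The sampling error $\Xi_t\in\R^{2P}$ has components
\[
\Xi^\beta_f(t)=\av{f(\bar X_t)}_\beta-\E f(\bar X^\beta_t),\qquad f\in\{S,H\}.
\]
By independence, its $L^2$ norm is at most $CR(t)N^{-1/2}$.

\section{The time horizon of propagation of chaos}\label{theory}

This section contains two theorems. The first bounds the error
\[
d_N(T)=\max_\alpha\E\Big[\sup_{t\le T}\big|X^{\alpha,1}_t-\bar X^{\alpha,1}_t\big|\Big]
\]
for every network. The second describes how chaos is lost along certain mean-field solutions.

\begin{thr}\label{upper}
Under the assumptions of Section \ref{model}, there is a constant $C$ such that for all $N\ge1$ and $T\ge0$,
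\[
d_N(T)\le CN^{-1/2}e^{C\Theta(T)} .
\]
\end{thr}

For the second theorem, let $P\ge2$ and $S(x)=(1+e^{-x})^{-1}$. We call the mean-field solution \emph{balanced} if its variances are bounded and, as $t\to\infty$,
\[
R\to\infty,\qquad(m^0,Q^0)\to(m_*,Q_*)\in\R^2,\qquad m^\beta/R\to r_\beta>0\quad(\beta\ge1).
\]
Its \emph{gain} is
\[
\gamma=-\sum_{\beta\ge1}J^{0\beta}J^{\beta0}r_\beta .
\]
Suppose that $\gamma>0$. With $G$ a standard Gaussian variable, set
\[
F(u)=\gamma\,\E\big[S(m_*+u+\sqrt{Q_*}G)-S(m_*+\sqrt{Q_*}G)\big],\qquad\omega=\sqrt{F'(0)} .
\]
The function $F$ is bounded and strictly increasing, with bounded derivatives. The equation $U''=F(U)$ has a saddle at the origin. On its unstable manifold,
\[
U'=\operatorname{sgn}(U)\Big(2\int_0^UF\Big)^{1/2}=\omega U+O(U^2).
\]
For each $z\in\R$ there is therefore exactly one solution $U_z$ with $e^{-\omega s}U_z(s)\to z$ as $s\to-\infty$. It satisfies
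\begin{equation}\label{profile}
(U_z,U_z')(s)=ze^{\omega s}(1,\omega)+O(z^2e^{2\omega s})\qquad\text{when }|z|e^{\omega s}\le1 .
\end{equation}
The map $z\mapsto U_z(s)$ is continuous and strictly increasing. If $\pm z>0$, then $U_z(s)\to\pm\infty$ as $s\to+\infty$.

\begin{thr}\label{cutoff}
Let $S$ be logistic, and suppose that the mean-field solution is balanced with $\gamma>0$. Let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] If $2\omega\Theta(T_N)\le(1-\epsilon)\log N$, then $d_N(T_N)\to0$.
\item[(ii)] There are deterministic times $t_N$ with $2\omega\Theta(t_N)\sim\log N$ such that the following holds. For every $s\in\R$ and $k\ge1$, at time $t_N(s)=t_N+s/\sqrt{R(t_N)}$,
\[
\big(X^{0,i}_{t_N(s)}\big)_{i\le k}\longrightarrow\big(m_*+\sqrt{Q_*}\,G_i+U_\xi(s)\big)_{i\le k}\quad\text{in law},
\]
where $\xi,G_1,\dots,G_k$ are independent standard Gaussian variables.
\item[(iii)] If $2\omega\Theta(T_N)\ge(1+\epsilon)\log N$, then the first Wasserstein distance between the laws of $X^{0,1}$ and $\bar X^{0,1}$ on $\mathcal C([0,T_N],\R)$ tends to infinity. In particular $d_N(T_N)\to\infty$.
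\end{enumerate}
\end{thr}

\begin{rem}
In (ii) the neurons share the non-constant variable $U_\xi(s)$, so independence itself is lost. As $s\to-\infty$ the limit becomes the mean-field product law. As $s\to+\infty$ the $k$ neurons go together to $+\infty$, or together to $-\infty$, each with probability $1/2$.
\end{rem}

\begin{rem}\label{remconstant}
Under the hypotheses of Theorem \ref{cutoff}, the logarithm of the best constant $\sup_N\sqrt N\,d_N(T)$ lies between two positive multiples of $\Theta(T)$ for large $T$. The upper bound is Theorem \ref{upper}. For the lower bound, take $N=\lfloor e^{\omega\Theta(T)}\rfloor$ and use (iii).
\end{rem}

\begin{rem}\label{remhorizon}
By \eqref{Rbounds}, $R(t)\le Ce^{\lambda t}$ for some $\lambda>0$. For any such $\lambda$, Theorem \ref{upper} gives a constant $c$ with
\[
d_N\Big(\frac2\lambda\log\log N-c\Big)\to0 .
\]
If $R$ is bounded, it gives the classical estimate $Ce^{CT}N^{-1/2}$. This is the case when all the weights are nonpositive. Indeed $\bar a^\alpha\le-1/\tau$ then bounds the variances, so $\bar h^\beta=\bar p^\beta m^\beta+O(1)$, and the maximum principle applied to \eqref{odes} bounds the means.
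\end{rem}

\subsection{The Upper Bound}

In \eqref{Delta} the error $\delta p$ is multiplied by a potential of size $R$. A direct use of Gronwall's Inequality would therefore give $\int R$ in the exponent. However, by \eqref{Slip}, a neuron with a large potential has little influence on $\delta p$. It must first travel back to the steep part of $S$, or act on other neurons through $H$. Either route adds an integration in time.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\pi(t)=e^{-Lt}|\delta p_t|$ and $\eta(t)=e^{-Lt}|\delta h_t|$. By \eqref{Delta},
\begin{equation}\label{Deltabound}
e^{-Lt}|\Delta^{\alpha,i}_t|\le C\int_0^t\big(\pi(s)|\bar X^{\alpha,i}_s|+\eta(s)\big)ds .
\end{equation}
By \eqref{Slip} and the Lipschitz property of $H$,
\[
|\delta p^\beta_t|\le|\Xi_t|+C\av{\frac{|\Delta_t|}{1+|\bar X_t|}}_\beta,\qquad|\delta h^\beta_t|\le|\Xi_t|+C\av{|\Delta_t|}_\beta .
\]
We insert \eqref{Deltabound} and use $|\bar X_s|/(1+|\bar X_t|)\le1+|\bar X_t-\bar X_s|$. On the event $\mathcal H_T$ of Lemma \ref{lemH} below, this gives for $t\le T$
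\begin{align*}
\pi(t)&\le|\Xi_t|+C\int_0^t\Big[\Big(1+\int_s^tR\Big)\pi(s)+\eta(s)\Big]ds,\\
\eta(t)&\le|\Xi_t|+C\int_0^t\big[R(s)\pi(s)+\eta(s)\big]ds .
\end{align*}
Put
\[
x(t)=\int_0^t\pi,\qquad y(t)=\int_0^t(Rx+\eta),\qquad z(t)=\int_0^t(R\pi+\eta).
\]
By Fubini's Theorem the two inequalities read $\pi\le|\Xi|+C(x+y)$ and $\eta\le|\Xi|+Cz$. Let $\mathcal E=\rho x+y+z/\rho$. Since $\rho\ge1$ and $|\dot\rho|\le C\rho$,
\[
\dot{\mathcal E}\le C\mathcal E+2\rho\pi+\rho^2x+2\eta\le C\rho\,\mathcal E+4\rho|\Xi| .
\]
Hence $\mathcal E(T)\le4e^{C\Theta(T)}\int_0^T\rho|\Xi|$ on $\mathcal H_T$. By \eqref{Rbounds}, the right side has $L^2$ norm at most $CN^{-1/2}e^{C\Theta(T)}$. Also, by \eqref{Deltabound},
\[
\sup_{t\le T}|\Delta^{\alpha,1}_t|\le Ce^{LT}\Big(1+\sup_{t\le T}|\bar X^{\alpha,1}_t|\Big)\mathcal E(T).
\]
The Cauchy--Schwarz Inequality and \eqref{apriori} give the required bound for the expectation over $\mathcal H_T$. They also bound the expectation over its complement by $Ce^{CT}\PP(\mathcal H_T^c)^{1/2}\le Ce^{CT}N^{-1/2}$.
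\end{proof}

\begin{lem}\label{lemH}
There is an event $\mathcal H_T$ with $\PP(\mathcal H_T^c)\le C(1+T)/N$ on which, for all $\alpha$ and $s\le t\le T$,
\[
\av{|\bar X_t|}_\alpha\le CR(t),\qquad\av{|\bar X_t-\bar X_s|}_\alpha\le C\Big(1+\int_s^tR\Big).
\]
\end{lem}

\begin{proof}
For each neuron let $W^*_n=\sup_{n\le t\le n+1}|W_t-W_n|$, so that $\E(W_n^*)^2\le4$. Let $\mathcal H_T$ be the event that $\av{W^*_n}_\alpha\le3$ and $\av{|\bar X_n|}_\alpha\le2R(n)$ for all $\alpha$ and all integers $0\le n\le T$. Chebyshev's Inequality gives the probability bound.

On $[n,n+1]$ the function $R$ is comparable to $R(n)$, and Gronwall's Inequality gives $|\bar X_t|\le C(|\bar X_n|+R(n)+W^*_n)$. Averaging proves the first estimate. The second follows from the first by integrating \eqref{meanfield} over $[s,t]$.
\end{proof}

\subsection{The Loss of Independence}

Throughout this subsection the hypotheses of Theorem \ref{cutoff} hold and $N$ is large. We first deduce the theorem from the lemmas that follow.

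\begin{proof}[Proof of Theorem \ref{cutoff}]
Part (i) is proved in Lemma \ref{lemboot}. Lemmas \ref{lemclt} and \ref{lemwindow} provide times $t_N$ and variables $\xi_N$, converging in law to $\xi$, such that
\[
X^{0,i}_{t_N(s)}-\bar X^{0,i}_{t_N(s)}-U_{\xi_N}(s)\to0\quad\text{in probability}.
\]
Up to an error that vanishes in $L^2$, $\xi_N$ is independent of $\bar X^{0,1},\dots,\bar X^{0,k}$. The variables $\bar X^{0,i}_{t_N(s)}$ are independent Gaussians whose mean and variance tend to $(m_*,Q_*)$. This proves (ii).

In (iii), for fixed $s$ and large $N$ we have $t_N(s)\le T_N$. The Wasserstein distance is then at least $\E|X^{0,1}_{t_N(s)}|-\E|\bar X^{0,1}_{t_N(s)}|$. By (ii) and Fatou's Lemma, its lower limit is at least $\E|U_\xi(s)|-C$. Now let $s\to\infty$.
\end{proof}

We use the fast time $\theta=\Theta(t)$. A function of $t$ written with the argument $\theta$ is evaluated at $\Theta^{-1}(\theta)$, and a prime on it denotes $d/d\theta=\rho^{-1}d/dt$. We work up to
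\[
\theta_N^*=\omega^{-1}\log N,\qquad T_N^*=\Theta^{-1}(\theta_N^*).
\]
Since $\rho\to\infty$, we have $T_N^*=o(\log N)$. By \eqref{Rbounds}, $\rho\le C\log N$ on $[0,T_N^*]$. Write $Y^{\alpha,i}=\bar X^{\alpha,i}-m^\alpha$.

\begin{lem}\label{lemG}
There is an event $\mathcal G_N$ with $\PP(\mathcal G_N^c)\le C/N$ on which each of
\[
\av{f(\bar X_t+x)}_\beta,\qquad\av{f'(\bar X_t)}_\beta,\qquad\av{f'(\bar X_t)Y_s}_\beta,\qquad\av{Y_t^4}_\beta
\]
is within $N^{-9/20}$ of its expectation, for all $\beta$, $f\in\{S,H\}$, $s,t\le T_N^*$ and $|x|\le\log N$.
\end{lem}

\begin{proof}
The variances are bounded and $f$ is Lipschitz. So the centred summands have moments of every order, bounded uniformly in $(s,t,x)$. The $2n$-th moment of each deviation is thus $O(N^{-n})$, and the deviation exceeds $\frac12N^{-9/20}$ with probability $O(N^{-n/10})$. For $n$ large, a union bound covers a grid of mesh $N^{-4}$ in $(s,t,x)$.

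Now $dY=\bar aY\,dt+\sigma\,dW$ with $\bar a$ bounded. We apply Gaussian tail bounds at the grid times and the reflection principle between them. With probability $1-O(1/N)$, every $Y^{\beta,j}$ is bounded by $\log N$ on $[0,T_N^*]$ and oscillates by at most $1/N$ on each cell. Also $|\dot m|\le C\log^2N$. Hence each average varies by $O(N^{-1}\log^3N)$ on a cell. So does its expectation, since $\E|Y_t-Y_{t'}|^2\le C|t-t'|$.
\end{proof}

Next we reduce the error to finitely many variables. Define $\mu^\alpha$, $D^{\alpha,i}$ and $q^\alpha$, all zero at $t=0$, by
\begin{align*}
\dot\mu^\alpha&=a^\alpha\mu^\alpha+m^\alpha\delta a^\alpha-(J\delta h)^\alpha,\\
\dot D^{\alpha,i}&=a^\alpha D^{\alpha,i}+\delta a^\alpha Y^{\alpha,i},\\
\dot q^\alpha&=2\bar a^\alpha q^\alpha+2Q^\alpha\delta a^\alpha .
\end{align*}
By \eqref{Delta}, $\Delta^{\alpha,i}=\mu^\alpha+D^{\alpha,i}$. Thus $\mu^\alpha$ is a shift common to the population, and $q^\alpha$ is the first-order change in its variance. Put
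\[
u=\mu^0,\qquad v^\beta=\mu^\beta/\rho\quad(\beta\ge1),\qquad Z=(u,v,q)\in\R^{2P},
\]
and
\[
w=-\sum_{\beta\ge1}J^{0\beta}v^\beta,\qquad\chi_t=\int_0^te^{L(t-s)}|\delta p_s|\,ds,\qquad\mathfrak r=|Z|+\chi+N^{-2/5}.
\]
In fast time we have the exact equations
\begin{equation}\label{fast}
\begin{aligned}
u'&=\rho^{-1}\big[a^0u+m^0\delta a^0-(J\delta h)^0\big],\\
(v^\beta)'&=\rho^{-1}(a^\beta-\dot\rho/\rho)v^\beta+(m^\beta/R)\,\delta a^\beta-R^{-1}(J\delta h)^\beta,\\
(q^\alpha)'&=2\rho^{-1}\big[\bar a^\alpha q^\alpha+Q^\alpha\delta a^\alpha\big],\\
\chi'&=\rho^{-1}\big[L\chi+|\delta p|\big].
\end{aligned}
\end{equation}

\begin{lem}\label{lemreduce}
On $\mathcal G_N$, for $t\le T_N^*$, all $\alpha$ and all $\beta\ge1$,
\begin{gather}
\Big\langle\sup_{s\le t}D_s^4\Big\rangle_\alpha^{1/4}\le C\chi_t,\label{Dbound}\\
|\delta p^0|\le C\mathfrak r,\qquad|\delta p^\beta|\le C\big(|Z|/\rho+\chi+N^{-2/5}\big),\label{pbound}\\
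Z'=\bA Z+\bB\,\Xi+O(\mathfrak r^2).\label{Zeq}
\end{gather}
The matrices $\bA(\theta)$ and $\bB(\theta)$ are deterministic, bounded, continuous and independent of $N$. As $\theta\to\infty$, $\bA$ tends to a diagonalisable matrix $\bA_\infty$ with eigenvalues $\omega,-\omega,0,\dots,0$. The eigenvalue $\omega$ has an eigenvector $\be$ on which $(u,w)=(1,\omega)$.
\end{lem}

\begin{proof}
We have $\sup_{s\le t}|D_s|\le C\int_0^te^{L(t-s)}|\delta p_s||Y_s|ds$, and $\av{Y_s^4}_\alpha\le C$. Minkowski's Inequality gives \eqref{Dbound}.

Since the solution is balanced, $1+|m^\beta|\ge R/C$ for $\beta\ge1$ and all $t$. Moreover
\begin{equation}\label{weight}
\frac1{1+|\bar X|}\le\frac{1+|Y|}{1+|m|}.
\end{equation}
Together with \eqref{Slip} and \eqref{Dbound}, these give \eqref{pbound}.

We claim that for $f\in\{S,H\}$ and all $\alpha$,
\begin{equation}\label{expansion}
\av{f(X_t)}_\alpha-\E f(\bar X^\alpha_t)=\mu^\alpha\,\E f'(\bar X^\alpha_t)+\tfrac12q^\alpha\,\E f''(\bar X^\alpha_t)+\Xi^\alpha_f+O(\mathfrak r^2).
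\end{equation}
For the logistic sigmoid, $f'$ is bounded and $|f''(x)|\le C/(1+|x|)$. Splitting into the same two cases as for \eqref{Slip}, we get
\[
|f(x+y)-f(x)-f'(x)y|\le\frac{Cy^2}{1+|x|} .
\]
Take $x=\bar X_t$ and $y=\mu+D$. By \eqref{weight} and \eqref{Dbound}, the remainder has average at most $C(|Z|^2+\chi^2)$.

It remains to treat the two linear terms. Replacing $\mu^\alpha\av{f'(\bar X_t)}_\alpha$ by $\mu^\alpha\E f'(\bar X^\alpha_t)$ costs at most $\rho|Z|N^{-9/20}\le\mathfrak r^2$. For the other term, let
\[
\phi(t,s)=\exp\int_s^t\bar a^\alpha,\qquad\tilde D_t=\int_0^t\phi(t,s)\,\delta a^\alpha_s\,Y_s\,ds .
\]
The derivative of $D-\tilde D$ is $\bar a^\alpha(D-\tilde D)+\delta a^\alpha D$. As $\chi$ is nondecreasing, $\langle|D_t-\tilde D_t|\rangle_\alpha\le C\chi_t^2$. Gaussian integration by parts gives
\[
\E[f'(\bar X^\alpha_t)Y^\alpha_s]=\phi(t,s)Q^\alpha(s)\,\E f''(\bar X^\alpha_t),
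\]
while $q^\alpha_t=2\int_0^t\phi(t,s)^2Q^\alpha(s)\delta a^\alpha_s\,ds$. By Lemma \ref{lemG},
\[
\langle f'(\bar X_t)\tilde D_t\rangle_\alpha=\tfrac12q^\alpha_t\,\E f''(\bar X^\alpha_t)+O(N^{-9/20}\chi_t).
\]
This proves \eqref{expansion}.

Replacing $a$ by $\bar a$ in the terms $a^0u$ and $a^\beta v^\beta$ of \eqref{fast} costs $O(|Z||\delta p|)=O(\mathfrak r^2)$. So
\[
Z'=\bA_0Z+\bB\,(\delta p,\delta h)+O(\mathfrak r^2),
\]
where $\bA_0$ is diagonal and $O(1/\rho)$, and $\bB$ is bounded. Write \eqref{expansion} as $(\delta p,\delta h)=\mathbf MZ+\Xi+O(\mathfrak r^2)$. We obtain \eqref{Zeq} with
\begin{equation}\label{Asplit}
\bA=\bA_0+\bB\mathbf M .
\end{equation}

For $\beta\ge1$ we have $\rho\,\E S'(\bar X^\beta_t)\to0$, $\E S''(\bar X^\beta_t)\to0$ and $\E H'(\bar X^\beta_t)\to1$. Let $g_1$ and $g_2$ be the limits of $\E S'(\bar X^0_t)$ and $\E S''(\bar X^0_t)$, so that $\omega^2=\gamma g_1$. From \eqref{fast} and \eqref{expansion}, $\bA$ converges to the matrix of the system
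\[
u'=w,\qquad(v^\beta)'=r_\beta J^{\beta0}\big(g_1u+\tfrac12g_2q^0\big),\qquad q'=0 .
\]
This matrix has rank at most two. The vectors with $u=1$, $v^\beta=\pm r_\beta J^{\beta0}g_1/\omega$ and $q=0$ are eigenvectors for $\pm\omega$, and on them $w=\pm\omega$. The remaining assertions follow.
\end{proof}

Let $\Phi(\theta,s)$ be the propagator of $z'=\bA z$. The next lemma is a standard property of asymptotically autonomous systems (compare \cite{Cop}), and we include its proof.

\begin{lem}\label{lemlinear}
There are solutions of $\varphi'=\bA\varphi$ and $\psi'=-\bA^{\mathsf T}\psi$ with $\psi\cdot\varphi=1$ such that, writing $\Lambda=|\varphi|/|\be|$,
\[
\varphi/\Lambda\to\be,\qquad\Lambda'/\Lambda\to\omega,\qquad|\psi|\le C/\Lambda,
\]
and for $0\le s\le\theta$,
\begin{equation}\label{dichotomy}
\big\|\Phi(\theta,s)-\varphi(\theta)\psi(s)^{\mathsf T}\big\|\le Ce^{\omega(\theta-s)/30}.
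\end{equation}
Consequently
\begin{equation}\label{growth}
\Lambda(s)\le Ce^{-\omega(\theta-s)/2}\Lambda(\theta),\qquad\|\Phi(\theta,s)\|\le C\Lambda(\theta)/\Lambda(s).
\end{equation}
\end{lem}

\begin{proof}
Use coordinates $z=(z_1,z_2)\in\R\times\R^{2P-1}$ in which $\bA_\infty$ is diagonal and $\be=(1,0)$. Let $\varepsilon(\theta)=\|\bA(\theta)-\bA_\infty\|$. For a solution of $z'=\bA z$, almost everywhere,
\[
|z_1|'\ge\omega|z_1|-\varepsilon(|z_1|+|z_2|),\qquad|z_2|'\le\varepsilon(|z_1|+|z_2|).
\]
So $\upsilon=|z_2|/|z_1|$ satisfies $\upsilon'\le-\omega\upsilon+\varepsilon(1+\upsilon)^2$. Choose $\theta_0$ beyond which $\varepsilon\le\omega/8$. After $\theta_0$ the cone $\{\upsilon\le1/2\}$ is forward invariant, and inside it $\upsilon\to0$. Let $\varphi$ be the solution with $\varphi(\theta_0)=\be$. Then $\varphi/\Lambda\to\be$, and hence $\Lambda'/\Lambda\to\omega$.

The adjoint equation satisfies the same inequalities in reversed time. Its solution equal to $(1,0)$ at time $n$ therefore lies in the cone on $[\theta_0,n]$. Normalise these solutions at $\theta_0$ and let $n\to\infty$ along a subsequence. We obtain a nonzero solution $\psi$ lying in the cone on $[\theta_0,\infty)$. There the constant $|\psi\cdot\varphi|$ is comparable to $|\psi||\varphi|$. So we may scale $\psi$ to have $\psi\cdot\varphi=1$, and then $|\psi|\le C/\Lambda$.

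A solution $z$ orthogonal to $\psi$ has $|z_1|\le|z_2|$ after $\theta_0$, and so $|z_2|'\le2\varepsilon|z_2|$. Since $\varepsilon\to0$, it satisfies $|z(\theta)|\le Ce^{\omega(\theta-s)/30}|z(s)|$. The matrix in \eqref{dichotomy} is $\Phi(\theta,s)$ times $\mathrm{Id}-\varphi(s)\psi(s)^{\mathsf T}$, which is a uniformly bounded projection onto $\psi(s)^\perp$. This proves \eqref{dichotomy}.
\end{proof}

The amplitude with which sampling errors excite the growing solution is
\[
\xi_N=\sqrt N\int_0^{\theta_N^*}\psi\cdot\bB\,\Xi\,d\theta .
\]

\begin{lem}\label{lemclt}
The pair $(\varphi,\psi)$ can be normalised so that $\xi_N$ converges in law to a standard Gaussian variable. Moreover $\E\xi_N^2\le C$, and the contribution of any one process $\bar X^{\beta,j}$ to $\xi_N$ is $O(N^{-1/2})$ in $L^2$.
\end{lem}

\begin{proof}
Let $c^\beta_f(t)$ be the components of $\rho\,\bB^{\mathsf T}\psi$. They are continuous and integrable in $t$ on $[0,\infty)$. For a path $x$ set
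\[
\Psi^\beta(x)=\sum_{f\in\{S,H\}}\int_0^\infty c^\beta_f(t)\big[f(x_t)-\E f(\bar X^\beta_t)\big]dt .
\]
As the variances are bounded, $\Psi^\beta(\bar X^\beta)$ is centred and square integrable. Up to a tail that vanishes in $L^2$, $\xi_N$ equals $\sqrt N\sum_\beta\av{\Psi^\beta(\bar X)}_\beta$. By the Central Limit Theorem, $\xi_N$ converges to a centred Gaussian with variance
\[
\varsigma^2=\sum_\beta\nu_\beta^{-1}\E\,\Psi^\beta(\bar X^\beta)^2 .
\]
The two $L^2$ bounds follow from independence and the integrability of the $c^\beta_f$. It remains to prove that $\varsigma>0$, for we can then replace $(\varphi,\psi)$ by $(\varsigma\varphi,\psi/\varsigma)$.

Suppose that $\Psi^\beta(\bar X^\beta)=0$ almost surely for every $\beta$. Let $\zeta\in\mathcal C^1_c(0,\infty)$. Adding $\zeta$ to $\bar X^\beta$ amounts to adding $\int_0^\cdot(\dot\zeta-\bar a^\beta\zeta)/\sigma^\beta$ to its Wiener process. By the Cameron--Martin Theorem, $\Psi^\beta(\bar X^\beta+\zeta/n)=0$ almost surely for every $n$. Multiplying by $n$ and letting $n\to\infty$ gives
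\[
\int\big[c^\beta_S(t)S'(\bar X^\beta_t)+c^\beta_H(t)H'(\bar X^\beta_t)\big]\zeta(t)\,dt=0\quad\text{almost surely}.
\]
Using a countable dense family of $\zeta$, we see that almost surely the bracket vanishes for all $t$. For $t>0$ the law of $\bar X^\beta_t$ has full support, and $S'$ and $H'$ are linearly independent. Hence $\bB^{\mathsf T}\psi\equiv0$.

By \eqref{Asplit}, $\psi$ then solves $\psi'=-\bA_0\psi$, where $\bA_0\to0$. A nonzero solution of this equation cannot decay exponentially. This contradicts $|\psi|\le C/\Lambda$.
\end{proof}

We fix this normalisation and put $\ell=\Lambda/\sqrt N$. The linear approximation is valid while $\ell$ is small.

\begin{lem}\label{lemboot}
There are a constant $c_0>0$ and a bounded function $\iota$ with $\iota(\theta)\to0$ as $\theta\to\infty$ such that the following holds. Let $K\ge1$ and $\bar\theta\le\theta_N^*$ satisfy $K\ell(\bar\theta)\le c_0$. Then on $\mathcal G_N\cap\{|\xi_N|\le K\}$, throughout $[0,\bar\theta]$,
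\begin{gather}
|Z|\le C\big(K\ell+N^{-1/3}\big),\qquad\chi\le C\big(K\ell\,\iota+N^{-3/10}\big),\label{boot1}\\
\big|Z-N^{-1/2}\xi_N\varphi\big|\le C\big(K^2\ell^2+N^{-1/10}\ell+N^{-1/3}\big),\label{boot2}
\end{gather}
with $C$ independent of $K$. In addition, Theorem \ref{cutoff}(i) holds.
\end{lem}

\begin{proof}
Let $Z^{lin}(\theta)=\int_0^\theta\Phi(\theta,s)\bB\,\Xi\,ds$. Then $Z^{lin}-N^{-1/2}\xi_N\varphi$ equals
\[
\int_0^\theta\big[\Phi(\theta,s)-\varphi(\theta)\psi(s)^{\mathsf T}\big]\bB\,\Xi\,ds-\varphi(\theta)\int_\theta^{\theta_N^*}\psi\cdot\bB\,\Xi\,ds .
\]
By Lemmas \ref{lemG} and \ref{lemlinear}, this has norm at most $CN^{-9/20+1/30}\le N^{-1/3}$.

Suppose that
\begin{equation}\label{hyp}
|Z|\le2\big(|\be|K\ell+N^{-1/3}\big)
\end{equation}
on $[0,\theta]$, where $\theta\le\bar\theta$. By \eqref{fast} and \eqref{pbound}, $\chi'\le C\rho^{-1}(\chi+|Z|+N^{-2/5})$. Since $\rho\to\infty$, Gronwall's Inequality gives
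\[
\chi(\theta)\le C\int_0^\theta e^{\omega(\theta-s)/30}\,\frac{K\ell(s)+N^{-1/3}}{\rho(s)}\,ds ,
\]
the integral being in fast time. By \eqref{growth}, this is the second bound in \eqref{boot1}, with $\iota(\theta)=\int_0^\theta e^{-\omega(\theta-s)/4}\rho(s)^{-1}ds$.

It follows that $\mathfrak r^2\le C(K^2\ell^2+N^{-3/5})$ on $[0,\theta]$. By \eqref{Zeq} and \eqref{growth},
\[
|Z-Z^{lin}|(\theta)\le C\ell(\theta)\int_0^\theta\Big(K^2\ell(s)+\frac{N^{-3/5}}{\ell(s)}\Big)ds\le C\ell(\theta)\big(K^2\ell(\theta)+N^{-1/10}\big).
\]
Here we used $\int_0^\infty ds/\ell(s)\le C\sqrt N$. Now $\ell(\theta)\le C\ell(\bar\theta)$. So for $c_0$ small and $N$ large, the right side is at most $\frac12|\be|K\ell(\theta)$, and \eqref{hyp} holds strictly at $\theta$. As $Z(0)=0$, continuity gives \eqref{hyp} on all of $[0,\bar\theta]$. This proves \eqref{boot1} and \eqref{boot2}.

For Theorem \ref{cutoff}(i) we may assume that $2\omega\Theta(T_N)=(1-\epsilon)\log N$, since $d_N$ is nondecreasing. Take $\bar\theta=\Theta(T_N)$ and $K=N^{\epsilon/4}$. Then $\ell(\bar\theta)=N^{-\epsilon/2+o(1)}$. On $\mathcal G_N\cap\{|\xi_N|\le K\}$, the bounds \eqref{boot1} and \eqref{Dbound}, with $|\mu|\le C|Z|\log N$, give
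\[
\Big\langle\sup_{t\le T_N}|\Delta_t|\Big\rangle_\alpha\le N^{-\epsilon/4+o(1)} .
\]
The complementary event has probability $O(N^{-\epsilon/2})$. By \eqref{apriori} and $T_N=o(\log N)$, it contributes at most $N^{-\epsilon/4+o(1)}$ to the expectation. Exchangeability now gives $d_N(T_N)\to0$.
\end{proof}

Define $\theta_N$ by $\ell(\theta_N)=1$, and let $t_N=\Theta^{-1}(\theta_N)$. Since $\Lambda'/\Lambda\to\omega$, we have $2\omega\theta_N\sim\log N$ and $\ell(\theta_N+s)\to e^{\omega s}$. Since $|\dot\rho|\le C\rho$ and $\rho\to\infty$, we also have $\Theta(t_N(s))-\theta_N\to s$.

\begin{lem}\label{lemwindow}
For every $s\in\R$ and every $i$, $\Delta^{0,i}_{t_N(s)}-U_{\xi_N}(s)\to0$ in probability.
\end{lem}

\begin{proof}
Fix $K\ge1$ and $s_2>s$, and take $s_1<s$ very negative. We work on $\mathcal G_N\cap\{|\xi_N|\le K\}$. In this proof constants may depend on $K$ and $s_2$, but not on $s_1$. The terms $o(1)$ vanish as $N\to\infty$ for fixed $s_1$, uniformly on this event.

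Apply Lemma \ref{lemboot} with $\bar\theta=\theta_N+s_1$. At that time $\chi=o(1)$, $Z$ is bounded, and by \eqref{boot2} and \eqref{profile},
\begin{equation}\label{entry}
\big|(u,w)(\theta_N+s_1)-(U_{\xi_N},U'_{\xi_N})(s_1)\big|\le Ce^{2\omega s_1}+o(1).
\end{equation}

Consider the window $[\theta_N+s_1,\theta_N+s_2]$. As $\delta p$ is always bounded, $\chi'\le C(\chi+1)/\rho$, and $\chi$ remains $o(1)$. The Lipschitz property of $H$ gives $|\delta h|\le C(\rho|Z|+1)$. So \eqref{fast} gives $|Z'|\le C(|Z|+1)$, and $Z$ is bounded on the window uniformly in $N$. By \eqref{pbound} and \eqref{expansion}, for $\beta\ge1$,
\[
\delta p^\beta=o(1),\qquad\delta h^\beta/\rho=v^\beta+o(1),\qquad\delta h^0/\rho=o(1).
\]
By \eqref{Dbound} and Lemma \ref{lemG} with $x=u$,
\[
\delta p^0=\av{S(\bar X+u)}_0-\bar p^0+O(\chi)=F(u)/\gamma+o(1).
\]
Substituting in \eqref{fast}, we find $u'=w+o(1)$ and $w'=F(u)+o(1)$. Hence $u(\theta_N+\cdot)=V+o(1)$ on $[s_1,s_2]$, where $V''=F(V)$ and $(V,V')(s_1)=(u,w)(\theta_N+s_1)$.

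We compare $V$ with $U=U_{\xi_N}$. The vector $y=(V-U,(V'-U')/\omega)$ satisfies
\[
|y|'\le\big(\omega+C|U|+C|y|\big)|y|,
\]
and $\int_{-\infty}^{s_2}|U|\le C$. By \eqref{entry}, for $N$ large and as long as $\int_{s_1}^r|y|\le1$, we have $|y(r)|\le Ce^{\omega(r+s_1)}$. If $s_1$ is negative enough, this bound keeps the integral below $1$ up to $r=s_2$. Therefore
\[
\sup_{s_1\le r\le s_2}|u(\theta_N+r)-U_{\xi_N}(r)|\le Ce^{\omega s_1}+o(1).
\]
Let $N\to\infty$, then $s_1\to-\infty$, then $K\to\infty$. We conclude that $u-U_{\xi_N}(s)$ and $\chi$ tend to zero in probability at time $t_N(s)$.

Finally $\Delta^{0,i}=u+D^{0,i}$. At time $t_N(s)$, exchangeability and \eqref{Dbound} give $\E[1\wedge|D^{0,i}|]\le\E[1\wedge\av{|D|}_0]\to0$.
\end{proof}

\section{Examples of early breakdown and discussion}\label{examples}

We now construct networks to which Theorem \ref{cutoff} applies. Like the numerical example in \cite{MST}, they have a logistic sigmoid and weights of both signs. By rescaling time we may take $\tau=1$. Let
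\[
J_*=\begin{pmatrix}0&-\frac12&1\\[2pt]6&-6&0\\[2pt]0&-3&0\end{pmatrix},
\]
with rows and columns indexed by $0,1,2$.

\begin{thr}\label{thmexamples}
Let $S$ be logistic, let $\tau=1$, and fix any positive noise intensities.
\begin{enumerate}
\item[(a)] Let $P=3$. There are a neighbourhood $\mathcal O$ of $J_*$ and a continuous function $\lambda:\mathcal O\to(0,\infty)$, with $\lambda(J_*)=2$, having the following property. For every $J\in\mathcal O$, all bounded continuous inputs and every sufficiently large $X^1_{ini}$, there are $X^0_{ini}\in[-1,1]$ and $X^2_{ini}$ for which the mean-field solution is balanced, $\gamma>0$, and $R(t)e^{-\lambda t}$ has a positive finite limit. For this network there is $c\in\R$ with
\[
t_N=\frac2\lambda\log\log N+c+o(1),\qquad\sqrt{R(t_N)}\sim\frac{\lambda}{4\omega}\log N .
\]
For every $\epsilon>0$, $d_N(t_N-\epsilon)\to0$ and $d_N(t_N+\epsilon)\to\infty$.
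\item[(b)] Let $\kappa>0$ and $P=\lceil\kappa\rceil+2$. There are weights, bounded continuous inputs and initial values for which the mean-field solution is balanced, $\gamma>0$, and $R(t)t^{-\kappa}$ has a positive finite limit. For this network, $t_N\sim c\,(\log N)^{2/(2+\kappa)}$ with $c>0$.
\end{enumerate}
\end{thr}

\begin{proof}[Proof of (a)]
Put $\varkappa=-J^{01}/J^{02}$, $\gamma_0=-J^{01}(J^{10}-J^{20})$ and
\[
\lambda_1(p)=-1+J^{10}p+J^{12}(1-\varkappa),\qquad\lambda_2(p)=-1+J^{20}p+J^{21}(1-\varkappa^{-1}).
\]
Let $p_*$ solve $\lambda_1(p_*)=\lambda_2(p_*)$, and let $\lambda$ be the common value. At $J_*$ we have $\varkappa=p_*=\frac12$, $\gamma_0=3$ and $\lambda=2$. We study \eqref{odes} in the variables
\[
x=m^0,\qquad y=m^1,\qquad z=-\big(J^{01}m^1+J^{02}m^2\big)/\sqrt y,
\]
in the region
\[
\mathcal K=\big\{|x|+|z|\le1,\ y\ge y_0,\ 0\le Q^\alpha\le\bar Q\text{ for all }\alpha\big\},\qquad\bar Q=4\max_\alpha(\sigma^\alpha)^2 .
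\]
We first choose $\mathcal O$ small, depending only on $\bar Q$. We then choose $y_0$ large, depending also on $\sup|I|$.

\emph{The equations in $\mathcal K$.} Here $m^2=\varkappa y+O(\sqrt y)$. Hence $\bar p^\beta=1+O(1/y)$ and $\bar h^\beta=m^\beta+O(1)$ for $\beta=1,2$, and $\bar h^0=O(1)$. Equation \eqref{odes} gives
\begin{equation}\label{yeq}
\dot m^1=\lambda_1(\bar p^0)\,y+O(\sqrt y),\qquad\dot m^2=\lambda_2(\bar p^0)\,\varkappa y+O(\sqrt y).
\end{equation}
It follows that
\begin{equation}\label{xzeq}
\dot x=\sqrt y\,z+O(1),\qquad\dot z=\sqrt y\,f(x,Q^0)+O(1),
\end{equation}
where
\[
f(x,Q)=\gamma_0\big(\E S(x+\sqrt QG)-p_*\big).
\]
By the symmetry of $S$ and the bound $S'\le\frac14$, we have $\frac14\le\bar p^0\le\frac34$. If $J=J_*$ and $\bar p^1=\bar p^2=1$, then $\bar a^0=-\frac12$, $\bar a^1\le-\frac52$, $\bar a^2=-4$ and $\lambda_1(\bar p^0)\ge\frac12$. So we may assume that throughout $\mathcal K$,
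\[
\bar a^\alpha\le-\tfrac14,\qquad\dot y\ge y/4 .
\]
In particular a solution cannot leave $\mathcal K$ through $y=y_0$ or $Q^\alpha=\bar Q$.

\emph{A solution that stays in $\mathcal K$.} We use a shooting argument of Wa\.zewski type \cite[Chapter X]{Har}. At $J_*$, $f(x,Q)$ has the sign of $x$. So the following strict inequalities hold on the closed sides of the square $|x|+|z|\le1$:
\[
\pm(z+f)>0\ \text{ on }x+z=\pm1,\qquad\pm(z-f)<0\ \text{ on }x-z=\pm1 .
\]
By compactness they hold with a uniform margin for $Q\in[0,\bar Q]$ and $J\in\mathcal O$. By \eqref{xzeq}, for $y_0$ large, $|x+z|$ has positive derivative on the first pair of sides, and $|x-z|$ has negative derivative on the second pair.

Take $X^1_{ini}>y_0$ and $X^2_{ini}=\varkappa X^1_{ini}$, so that $z(0)=0$, and let $x(0)$ range over $[-1,1]$. The solution stays in $\mathcal K$ until $|x+z|$ first equals $1$. Let $E_\pm$ be the set of $x(0)$ for which this happens in finite time with $x+z=\pm1$. These sets are disjoint, and $\pm1\in E_\pm$. They are relatively open, because the crossing is transversal and solutions depend continuously on their initial values. Since $[-1,1]$ is connected, some point lies in neither set. We take it as $X^0_{ini}$. The solution then stays in $\mathcal K$ for all time, and $y(t)\ge y_0e^{t/4}$.

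\emph{This solution is balanced.} In the time variable $\int\sqrt y\,dt$ it satisfies
\[
x'=z+o(1),\qquad z'=f(x,Q^0)+o(1),\qquad(Q^0)'=o(1).
\]
Consider translates of it by times tending to infinity. By the Arzel\`a--Ascoli Theorem, a subsequence converges locally uniformly to a bounded solution on $\R$ of $x''=f(x,\hat Q)$, with $\hat Q$ constant. The function $f(\cdot,\hat Q)$ is strictly increasing and has a zero $\hat x\in(-1,1)$. So $(x-\hat x)^2$ has second derivative
\[
2(x')^2+2(x-\hat x)f(x,\hat Q)\ge0 .
\]
A bounded convex function on $\R$ is constant. Both terms must therefore vanish, and $x\equiv\hat x$.

Thus $f(x,Q^0)\to0$ along our solution, which means that $\bar p^0\to p_*$. Then $\bar a^0$ has a negative limit, so $Q^0$ converges to some $Q_*>0$. In turn $m^0$ converges to the zero of $f(\cdot,Q_*)$. Also $m^2/m^1\to\varkappa$. The solution is balanced, with $r_1=(1+\varkappa^2)^{-1/2}$, $r_2=\varkappa r_1$ and $\gamma=\gamma_0r_1>0$.

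\emph{The growth rate.} By \eqref{yeq} and \eqref{xzeq},
\[
\frac d{dt}\Big(\log y-\lambda t-\frac{J^{10}}{\gamma_0}\frac z{\sqrt y}\Big)=O(y^{-1/2}),
\]
which is integrable. Hence $R(t)\sim R_*e^{\lambda t}$ for some $R_*>0$, and
\[
\Theta(t)\sim\frac2\lambda\sqrt{R(t)}\sim\frac2\lambda\sqrt{R_*}\,e^{\lambda t/2}.
\]
The remaining assertions follow from Theorem \ref{cutoff}, with $c=\frac2\lambda\log\frac{\lambda}{4\omega\sqrt{R_*}}$.
\end{proof}

\begin{proof}[Proof of (b)]
Here we prescribe the means and solve for the inputs. Let $n=\lceil\kappa\rceil$ and $g(t)=(t_0+t)^\kappa$, with $t_0$ large. Put
\[
m^0=0,\qquad m^\beta=g+g'+\dots+g^{(\beta-1)}\quad(1\le\beta\le n),\qquad m^{n+1}=g/2 .
\]
Write $\beta^+=\min(\beta+1,n)$. Since $g^{(n)}$ is bounded,
\begin{align*}
\dot m^\beta&=m^{\beta^+}-m^1+O(1)\qquad(1\le\beta\le n),\\
\dot m^{n+1}&=\tfrac12\big(m^{1^+}-m^1\big)+\big(m^1-2m^{n+1}\big)+O(1).
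\end{align*}
Let $\Gamma$ be the matrix of this linear system. Its first $n$ rows sum to $0$, and its last row sums to $-1$. Define
\begin{gather*}
J^{\alpha\beta}=-\Gamma^{\alpha\beta}-\mathbf 1_{\alpha=\beta}\quad(\alpha,\beta\ge1),\qquad J^{\alpha0}=2\quad(1\le\alpha\le n),\\
J^{01}=-\tfrac12,\qquad J^{0,n+1}=1,
\end{gather*}
and let all other weights be zero.

Let $Q$ solve the variance equations in \eqref{odes} with these means. By symmetry $\bar p^0=\frac12$. As long as all $Q^\alpha\le\bar Q$, we have $\bar p^\beta=1+O(1/g)$ and $\bar h^\beta=m^\beta+O(1)$ for $\beta\ge1$. Hence
\[
\bar a^0=-\tfrac12+O(1/g),\qquad\bar a^\beta=-1+O(1/g)\quad(\beta\ge1).
\]
For $t_0$ large these are at most $-\frac14$, so the variances never reach $\bar Q$. Also $Q^0\to(\sigma^0)^2$.

Now set $X_{ini}=m(0)$ and $I^\alpha=\dot m^\alpha-\bar a^\alpha m^\alpha+(J\bar h)^\alpha$. Then $(m,Q)$ solves \eqref{odes}. The inputs are continuous. They are bounded because
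\[
I^0=m^{n+1}-\tfrac12m^1+O(1),\qquad I^\alpha=\dot m^\alpha-(\Gamma m)^\alpha+O(1)\quad(\alpha\ge1).
\]
The solution is balanced with $\gamma=r_1>0$, and $R(t)t^{-\kappa}$ has a positive finite limit. So $\Theta(t)$ is asymptotic to a multiple of $t^{1+\kappa/2}$, and Theorem \ref{cutoff} gives $t_N$.
\end{proof}

These examples show how far the convergence theorem of \cite{MST} can be extended in time. By Remark \ref{remhorizon}, it extends to $\frac2\lambda\log\log N-O(1)$ for every network with $R(t)=O(e^{\lambda t})$. By Theorem \ref{thmexamples}(a), it can fail at $\frac2\lambda\log\log N+O(1)$. For those networks no estimate of the form $Ce^{CT}N^{-c}$ holds, whatever $c>0$, and by Remark \ref{remconstant} the logarithm of the best constant at rate $N^{-1/2}$ is of exact order $e^{\lambda T/2}$.

The examples mark a mathematical limit of the model and are not meant as a physiological regime. In (a), the large potentials are of order $(\log N)^2$ when chaos is lost. The initial condition also lies on a threshold, as in the instability results of \cite{HKN,WY}. We do not know whether breakdown at time $o(\log N)$ can occur for an open set of initial conditions, or with only two populations.

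\end{document}
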